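# Globally Solving Concave Quadratic Programs without Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a convex quadratic function over a polytope by pure cutting plane methods whose cuts are validated through the doubly nonnegative (DNN) relaxation. We ask how much such methods lose by never branching, and prove that the loss is at most quasi-polynomial. If a branch-and-bound tree with $S$ leaves and arbitrary branching hyperplanes proves a bound, then $(S/\epsilon)^{O(\log S)}$ cuts in the original variables prove the same bound up to a factor $1+\epsilon$. This number does not depend on the dimension, the number of constraints or the conditioning of the data. We also give a finite cutting plane algorithm that comes within a quasi-polynomial bound of the best rectangular tree without knowing that tree. Finally, we show that a superpolynomial loss is unavoidable. For trees of logarithmic depth and $\epsilon=S^{-4}$, the worst-case number of cuts is $S^{\Theta(\log S/\log\log S)}$.

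## 1 Introduction

### 1.1 Background

This paper concerns the concave quadratic program (QP)
$$\Phi^*(\mathcal F):=\max\{\Phi(y):y\in\mathcal F\},\qquad \Phi(y)=y^\top Qy+2d^\top y+\nu, \tag{1}$$
where $Q\succeq0$ and $\mathcal F\subset\mathbb R^k$ is a polytope with nonempty interior. After a change of $\nu$ we assume that $\Phi\ge0$ on $\mathcal F$. Given a number $\nu_R$, the *reference value problem* asks whether $\Phi^*(\mathcal F)<\nu_R$.

There are two classical ways to prove such an inequality. Branch-and-bound splits $\mathcal F$ recursively until a relaxation disposes of every part. A pure cutting plane method keeps a single polytope and repeatedly slices off a part that the relaxation disposes of.

Most global solvers branch. Qu, Zeng and Lou [11], however, found that a pure cutting plane method based on the DNN relaxation outperforms commercial solvers on large dense instances. Qu, Sun and Xu [10] reported similar findings for indefinite QPs.

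This raises a basic question: *can cuts do everything that branching does?* A cut is a branching step in which one child is a leaf, so branching is at least as strong. The converse is unclear, because the region that remains after each cut must be convex. For example, no single cut removes exactly one quadrant of a square.

### 1.2 Related work

Cutting plane methods for (1) go back to Tuy [14] and Konno [8]. Their theory has mostly dealt with termination; see [7, Chapter V] and the finitely convergent variant of Porembski [9]. DNN cuts were introduced in [11], where a single DNN cut is shown to be at least as deep as Konno's cut and convergence is left open. We know of no earlier bound on the number of cuts in terms of the size of a branch-and-bound tree for this problem.

In integer programming the comparison has been studied closely. Basu, Conforti, Di Summa and Jiang [1] showed that cuts from variable disjunctions match variable branching on 0/1 problems, and can be far weaker on other problems. Building on Dadush and Tiwari [3], Fleming et al. [5] converted branching proofs with small coefficients into Chvátal–Gomory proofs of quasi-polynomial size. This is the closest analogue of our main theorem. Its proof refutes a face and then rounds to the next lattice hyperplane, a step that is not available in (1). Size lower bounds are known for general branching trees [6] and for semidefinite Lovász–Schrijver cuts [12].

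We use two standard ideas. One is to balance a tree by splitting it at a central node [13]. The other is to refine a regular subdivision by a small perturbation of its lifting function [4].

### 1.3 Review on the doubly nonnegative relaxation

For a nonempty polytope $K$, let $\mathcal D(K)$ be the set of linear functionals $L$ on polynomials of degree at most two such that

- $L(1)=1$ and $L(f^2)\ge0$ for every affine function $f$;
- $L(ff')\ge0$ for all affine functions $f,f'$ that are nonnegative on $K$.

The *DNN bound* is $\bar\Phi(K):=\max\{L(\Phi):L\in\mathcal D(K)\}$, with $\bar\Phi(\emptyset):=-\infty$. By Farkas' lemma, it suffices to impose the second condition for $f,f'$ among the constant $1$ and the inequalities defining $K$. Hence $\bar\Phi(K)$ is the value of the semidefinite program in [11, Section 2.1], which is equivalent to the DNN relaxation of [2]. Clearly $\bar\Phi(K)\ge\Phi^*(K)$, and $\bar\Phi$ is monotone under inclusion.

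A *tree* is a finite binary tree in which each inner node $v$ carries an affine function $h_v$. The root has region $\mathcal F$. The children of a node with region $K_v$ have regions $K_v\cap\{h_v\ge0\}$ and $K_v\cap\{h_v\le0\}$. The tree *proves the bound* $\beta$ if $\bar\Phi(K_\lambda)\le\beta$ for every leaf $\lambda$. It is *rectangular* if each $h_v$ depends on a single coordinate.

A *cut sequence* is a list of affine functions $c_1,\dots,c_N$. It defines
$$C_0:=\mathcal F,\qquad C_t:=C_{t-1}\cap\{c_t\ge0\},\qquad R_t:=C_{t-1}\cap\{c_t\le0\}.$$
Its *pieces* are $R_1,\dots,R_N$ and $C_N$. It *proves the bound* $\beta$ if every piece has DNN bound at most $\beta$. For $\beta<\nu_R$, each cut then passes the validity criterion of [11], and $C_N$ passes its stopping criterion.

### 1.4 Approach and contribution

Our main result, Theorem 1, turns any tree with $S$ leaves that proves $\beta$ into a sequence of $(S/\epsilon)^{O(\log S)}$ cuts that proves $(1+\epsilon)\beta$.

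We encode the tree in one convex piecewise affine function and lower its level sets one facet at a time. Two difficulties arise.

1. The slopes of this function grow exponentially with the depth of the tree, which may be as large as $S-1$. We reduce the depth to $O(\log S)$ by testing membership in a whole region at once, since such a test is again a maximum of affine functions.
2. Every piece overlaps slightly with neighbouring leaves, and leaves may be arbitrarily thin. We perturb $\mathcal F$ by a one-parameter family of homotheties and choose the parameter adaptively. Each piece is then mapped exactly into one leaf.

Theorem 2 gives a finite cutting plane algorithm that needs no tree. If some rectangular tree with $S$ leaves settles the reference value problem with relative margin $\epsilon$, the algorithm stops after $(kS/\epsilon)^{O(\log S)}$ cuts.

Theorem 3 gives concave QPs on which a tree with $S$ leaves cannot be replaced by fewer than $S^{\Omega(\log S/\log\log S)}$ cuts at tolerance $\epsilon=S^{-4}$. This matches our upper bound for trees of logarithmic depth. For arbitrary trees it matches up to a factor $\log\log S$ in the exponent.

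Section 2 studies the DNN bound under homotheties. Section 3 constructs the cuts, Section 4 presents the algorithm, and Section 5 proves the lower bound. Section 6 concludes. One proof is deferred to the Appendix.

### 1.5 Notations

We write $[n]:=\{1,\dots,n\}$. Logarithms are to base 2 unless stated otherwise. For an affine function $h$ that is not constant on $\mathcal F$, we set
$$\hat h:=\frac{h-\min_{\mathcal F}h}{\max_{\mathcal F}h-\min_{\mathcal F}h}.$$

## 2 Doubly Nonnegative Relaxation under Homotheties

The simulation uses only the following property of the DNN bound.

**Lemma 1.** *Let $z\in\mathcal F$, $0<\eta\le1/6$ and $T(y):=(1-\eta)y+\eta z$. Let $R\subset\mathcal F$ and $K$ be polytopes with $T(R)\subset K$. If $\bar\Phi(K)\le\beta$ and $\Phi^*(\mathcal F)\le\beta$, then $\bar\Phi(R)\le(1+6\eta)\beta$.*

*Proof.* We may assume $R\neq\emptyset$. Let $L\in\mathcal D(R)$ and $\bar y:=L(y)\in R$. The functional $f\mapsto L(f\circ T)$ belongs to $\mathcal D(K)$. With Konno's function $\Psi(y,z):=y^\top Qz+d^\top y+d^\top z+\nu$, this gives
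$$\beta\ge L(\Phi\circ T)=(1-\eta)^2L(\Phi)+2\eta(1-\eta)\Psi(\bar y,z)+\eta^2\Phi(z).$$
Since $0\le\Phi\le\beta$ on $\mathcal F$,
$$\Psi(\bar y,z)=2\Phi\Big(\frac{\bar y+z}2\Big)-\frac{\Phi(\bar y)+\Phi(z)}2\ge-\beta.$$
Therefore
$$L(\Phi)\le\frac{1+2\eta(1-\eta)}{(1-\eta)^2}\,\beta\le\Big(1+\frac{4\eta}{(1-\eta)^2}\Big)\beta\le(1+6\eta)\beta.\qquad\square$$

## 3 Generation of Valid Cuts from a Tree

### 3.1 Tests and protocols

A *test* of size $p\geq1$ and height $H\in\mathbb N$ is an indexed family $\mathcal E$ of $p$ affine functions that map $\mathcal F$ into $[0,H-1]$. The *cell* of a member $e$ is
$$\Big\{y\in\mathcal F:\ e(y)\ge\max_{e'\in\mathcal E}e'(y)-1\Big\}.$$

**Lemma 2.** *For every test of size $p$ and height $H$ there is a sequence of $N=pH$ cuts such that $C_N=\emptyset$ and each $R_t$ lies in a cell.*

*Proof.* For $j=H-2,H-3,\dots,-1$ in this order, add the cuts $e\le j$ for all $e\in\mathcal E$. When level $j$ begins, all members are at most $j+1$ on the current polytope. The piece removed by the cut $e\le j$ satisfies $e\ge j$, so it lies in the cell of $e$. Nothing is left after level $-1$. $\square$

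A *protocol* is a finite rooted tree in which each inner node carries a test and has one child for each member of that test. A point *reaches* a node if it lies in the cell of every member on the path to that node. Since cells overlap, a point may reach several terminal nodes. A test *represents* the protocol if, for each of its cells, there is a terminal node reached by all points of the cell.

**Lemma 3.** *Consider a protocol of depth at most $D$ whose tests have size at most $p$ and height $H$.*

*(a) It is represented by a test of size at most $p^D$ and height $H^D$. The members have the form $\sum_{i=1}^DH^{i-1}e_i$, where each $e_i$ is zero or a member of a test in the protocol.*

*(b) If $p=2$ and $D\ge2$, it is represented by a test whose size times height is at most $(2^DDH)^{\lceil D/\lfloor\log D\rfloor\rceil}$.*

*Proof.* (a) We use induction on $D$. If the root is terminal, take $\{0\}$. Otherwise let $\mathcal E$ be the test at the root. For $e\in\mathcal E$, let $\mathcal G_e$ be a test of height $H^{D-1}$ representing the protocol below $e$. The family
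$$\{H^{D-1}e+g:\ e\in\mathcal E,\ g\in\mathcal G_e\}$$
has the stated size and height.

Let $y$ lie in the cell of $H^{D-1}e+g$. Comparison with the members $H^{D-1}e+g'$, $g'\in\mathcal G_e$, shows that $y$ lies in the cell of $g$. Comparison with a member built on any $e'\in\mathcal E$ gives
$$H^{D-1}e(y)+H^{D-1}-1\ge H^{D-1}e'(y)-1.$$
So $y$ also lies in the cell of $e$, and the claim follows.

(b) Divide the protocol into layers of $j:=\lfloor\log D\rfloor$ levels. A node at the top of a layer, together with its descendants in that layer, carries at most $2^j-1\le D$ tests. Replace them by the family of all sums with one summand from each test. This is a test of size at most $2^D$ and height $DH$.

A point in the cell of a sum lies in the cell of each summand, since otherwise exchanging that summand would increase the sum by more than $1$. Each sum thus determines a path through the layer that all points of its cell follow. We obtain a protocol of depth at most $\lceil D/j\rceil$, to which we apply (a). $\square$

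### 3.2 Testing membership in a region

Fix a tree with at most $S$ leaves, where $S\ge2$. If some $h_v$ does not take both signs on $\mathcal F$, then one child of $v$ has region $K_v$, and we replace $v$ by that child. We scale each remaining $h_v$ so that $\max_{\mathcal F}h_v-\min_{\mathcal F}h_v=1$. Then $|h_v|\le1$ on $\mathcal F$.

**Lemma 4.** *There are $z_0,z_1\in\mathcal F$ with $|h_v(z_1)-h_v(z_0)|\ge S^{-2}$ for every inner node $v$.*

*Proof.* Let $m<S$ be the number of inner nodes. We may assume $m\ge1$. Let $y_v^+$ maximize and $y_v^-$ minimize $h_v$ over $\mathcal F$. Choose independent numbers $t_v$ uniformly in $[-1,1]$. The set $\mathcal F-\mathcal F$ is convex and symmetric, so
$$\frac1m\sum_vt_v(y_v^+-y_v^-)=z_1-z_0$$
for some $z_0,z_1\in\mathcal F$. The difference $h_v(z_1)-h_v(z_0)$ equals $t_v/m$ plus a term independent of $t_v$. Its absolute value is therefore below $S^{-2}$ with probability at most $m/S^2$. These probabilities sum to less than $1$. $\square$

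Fix $\epsilon\in(0,1]$ and an integer $D$ with $S\le2^D$. Define
$$\eta:=\frac1{\lceil6/\epsilon\rceil},\qquad\Lambda_D:=\frac{15\cdot20^D}\eta, \tag{2}$$
and
$$T_\tau(y):=(1-\eta)y+\eta\big((1-\tau)z_0+\tau z_1\big),\qquad\tau\in[0,1].$$

**Lemma 5.** *Let $I\subset[0,1]$ be a closed interval of length $5w$, where $w\ge5^{-D}$. Consider $m$ inequalities, each of the form $h_v\ge0$ or $h_v\le0$. There is a test of size $m+1$ and height $\Lambda_D$ with the following property. For each cell $Z$ there is a closed interval $I'\subset I$ of length $w$ such that either*

*(i) for all $y\in Z$ and $\tau\in I'$, the point $T_\tau(y)$ satisfies all $m$ inequalities strictly, or*

*(ii) for all $y\in Z$ and $\tau\in I'$, the point $T_\tau(y)$ violates one of them.*

*Each member has the form $\kappa\hat h_v+\kappa'$ with integers $\kappa,\kappa'$ and $|\kappa|<\Lambda_D$.*

*Proof.* We have
$$h_v(T_\tau(y))=(1-\eta)h_v(y)+\eta h_v(z_0)+\eta\tau\big(h_v(z_1)-h_v(z_0)\big).$$
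Hence the $i$-th inequality, evaluated at $T_\tau(y)$, reads either $\tau\ge u_i(y)$ (first kind) or $\tau\le u_i(y)$ (second kind). Here $u_i$ is an affine function of the corresponding $\hat h_v$. By Lemma 4, $|u_i|\le S^2/\eta$ on $\mathcal F$.

Write $I=[a,a+5w]$. Set $\tilde e_0:=0$ and
$$\tilde e_i:=\frac5w\Big(u_i-a-\frac{3w}2\Big)\quad\text{(first kind)},\qquad \tilde e_i:=\frac5w\Big(a+\frac{7w}2-u_i\Big)\quad\text{(second kind)}.$$
Round the values of $\tilde e_i$ at $\hat h_v=0$ and $\hat h_v=1$ to nearest integers and interpolate. This changes $\tilde e_i$ by at most $1/2$ on $\mathcal F$. The rounded functions have absolute value at most
$$5^{D+1}(4^D/\eta+1)+\tfrac12\le7\cdot20^D/\eta.$$
Adding the integer $7\cdot20^D/\eta$ to all of them gives a test $e_0,\dots,e_m$ of the stated height and form.

On the cell of $e_0$ we have $\tilde e_i\le3/2$ for all $i$. Thus $u_i<a+2w$ for the first kind and $u_i>a+3w$ for the second kind. So (i) holds with $I'=[a+2w,a+3w]$.

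On the cell of $e_i$ with $i\ge1$ we have $\tilde e_i\ge-3/2$. For the first kind this gives $u_i>a+w$, and (ii) holds with $I'=[a,a+w]$. For the second kind it gives $u_i<a+4w$, and (ii) holds with $I'=[a+4w,a+5w]$. $\square$

### 3.3 Simulation of branch-and-bound

We say that a test *fits* the tree if for each cell $Z$ there are $\tau\in[0,1]$ and a leaf $\lambda$ with $T_\tau(Z)\subset K_\lambda$.

**Proposition 1.** *(a) Let $D:=\lceil\log_{3/2}S\rceil$. Some test of size at most $S^D$ and height $\Lambda_D^D$ fits the tree. Up to an additive integer, each member has the form $\sum_{i=1}^D\Lambda_D^{i-1}\kappa_i\hat h_{v_i}$ with integers $|\kappa_i|<\Lambda_D$.*

*(b) If the tree has depth at most $D$, where $D\ge2$, it is fitted by a test whose size times height is at most $(2^DD\Lambda_D)^{\lceil D/\lfloor\log D\rfloor\rceil}$.*

*Proof.* (a) We build a protocol. Each of its nodes at depth $i$ is labelled with a nonempty set $\mathcal L$ of leaves and an interval $I$ of length $5^{-i}$. We maintain the property
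$$T_\tau(y)\in\bigcup_{\lambda\in\mathcal L}K_\lambda\quad\text{for every }y\text{ reaching the node and every }\tau\in I. \tag{3}$$
The root is labelled with all leaves and $[0,1]$. A node is terminal if $|\mathcal L|=1$.

Suppose $|\mathcal L|\ge2$. For a node $v$ of the tree, let $\mathcal L_v$ consist of the elements of $\mathcal L$ in the subtree of $v$. Descend from the root, always moving to a child with the larger $|\mathcal L_v|$. Stop at the first $v$ with $|\mathcal L_v|\le\frac23|\mathcal L|$. Then also $|\mathcal L_v|>\frac13|\mathcal L|$.

Apply Lemma 5 to $I$ and the at most $S-1$ inequalities on the path to $v$. Each leaf outside the subtree of $v$ satisfies the reverse of one of these inequalities. In case (i) we therefore label the child with $(\mathcal L_v,I')$. In case (ii) we label it with $(\mathcal L\setminus\mathcal L_v,I')$. Property (3) is preserved in both cases, and $|\mathcal L|$ is multiplied by at most $2/3$.

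The protocol thus has depth at most $D$. By (3), the test of Lemma 3(a) fits the tree.

(b) Take $S=2^D$. Label each node of the protocol with a node $v$ of the tree and an interval $I$, maintaining $T_\tau(y)\in K_v$ in place of (3). Lemma 5, applied to the single inequality $h_v\ge0$, gives a test of size $2$ each of whose cells determines a child of $v$. Now apply Lemma 3(b). $\square$

**Theorem 1.** *Suppose that a tree with $S\ge2$ leaves proves the bound $\beta$, and let $\epsilon\in(0,1]$. Then some cut sequence proves the bound $(1+\epsilon)\beta$ with at most*
$$(S\Lambda_D)^D=(S/\epsilon)^{O(\log S)},\qquad D=\lceil\log_{3/2}S\rceil,$$
*cuts. If the tree has depth $O(\log S)$, then $(S/\epsilon)^{O(\log S/\log\log S)}$ cuts suffice.*

*Proof.* Apply Lemma 2 to the tests of Proposition 1. The last polytope is empty, and each $R_t$ is mapped into a leaf by some $T_\tau$. The leaves cover $\mathcal F$, so $\Phi^*(\mathcal F)\le\beta$. Lemma 1 gives $\bar\Phi(R_t)\le(1+6\eta)\beta\le(1+\epsilon)\beta$. The estimates follow from (2). $\square$

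**Remark 1.** The cuts have the classical form. Suppose that $c_t$ is negative somewhere on $C_{t-1}$, and take an optimal basis for minimizing $c_t$ over $C_{t-1}$. In the nonbasic variables $x\ge0$, the cut reads $\theta^\top x\ge1$ with $\theta\ge0$. The vertex of this basis need not be a Karush–Kuhn–Tucker (KKT) point of $\Phi$.

**Remark 2.** We did not use $Q\succeq0$, so Theorem 1 also covers the indefinite QPs of [10]. Nor did we use the conditions $L(f^2)\ge0$, so it holds for the linear relaxation obtained by dropping them.

## 4 Algorithm

For a rectangular tree, the cut directions in Proposition 1(a) belong to the set
$$\mathcal A_D:=\Big\{\sum_{i=1}^D\Lambda_D^{i-1}\kappa_i\hat y_{j_i}:\ j_i\in[k],\ \kappa_i\in\mathbb Z,\ |\kappa_i|<\Lambda_D\Big\}.$$
This set does not depend on the tree, and $|\mathcal A_D|\le(2k\Lambda_D)^D$. The following algorithm cycles through these directions and pushes each cut as deep as the DNN bound allows.

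**Algorithm 1.** Input: $\Phi$, $\mathcal F$, $\nu_R$, and tolerances $\delta>0$, $\epsilon\in(0,1]$.

Set $C\leftarrow\mathcal F$. For $D=1,2,\dots$, run *phase* $D$, which consists of $\Lambda_D^D$ *rounds*. A round performs the following *iteration* once for each $a\in\mathcal A_D$.

1. If $\bar\Phi(C)<\nu_R$, stop and report $\Phi^*(\mathcal F)<\nu_R$.
2. Find a vertex $\bar y$ maximizing $a$ over $C$. If $\Phi(\bar y)\ge\nu_R-\delta$, stop and return $\bar y$.
3. Find the least integer $j$ with $\bar\Phi(C\cap\{a\ge j\})<\nu_R$, and set $C\leftarrow C\cap\{a\le j\}$.

We have $|a|<\Lambda_D^D$ on $\mathcal F$, and step 3 is reached only if $\bar\Phi(C)\ge\nu_R$. So $j$ exists, and bisection finds it with $O(D\log\Lambda_D)$ DNN bounds.

**Theorem 2.** *Algorithm 1 terminates on every instance, and its output is correct. If some rectangular tree with $S\ge2$ leaves proves a bound $\beta$ with $(1+\epsilon)\beta<\nu_R$, then it terminates within $(kS/\epsilon)^{O(\log S)}$ iterations.*

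*Proof.* No point with $\Phi\ge\nu_R$ is ever removed, so the output is correct.

Let $\mathcal G$ and $D$ be given by Proposition 1(a) for some rectangular tree. Suppose that
$$\bar\Phi(R)<\nu_R\ \text{ for every polytope }R\text{ that lies in a cell and meets }\{\Phi<\nu_R-\delta\}. \tag{4}$$
We claim that after $i$ rounds of phase $D$, all members of $\mathcal G$ are at most $\Lambda_D^D-1-i$ on $C$. This holds for $i=0$.

Consider round $i+1$ and a member $g=a+m$, where $a\in\mathcal A_D$ and $m\in\mathbb Z$. In the iteration for $a$, the polytope $R:=C\cap\{g\ge\Lambda_D^D-2-i\}$ lies in the cell of $g$. It is empty or contains $\bar y$. If the algorithm does not stop, then $\bar\Phi(R)<\nu_R$ by (4). Hence step 3 enforces $g\le\Lambda_D^D-2-i$, which proves the claim.

It follows that $C$ is empty if phase $D$ is completed. So the algorithm stops within $1+\sum_{i\le D}(2k\Lambda_i^2)^i$ iterations. For the tree in the statement, (4) follows from Lemma 1, and we obtain the stated bound.

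For termination in general, take a rectangular tree whose leaves have diameter at most $\omega$. The cells then have diameter at most $2\omega$. Let $R$ be as in (4) and $L\in\mathcal D(R)$. The product of the two bounds on a coordinate over $R$ shows that $L(y_j^2)-L(y_j)^2\le\omega^2$. Therefore $L(\Phi)\le\Phi(L(y))+k\|Q\|\omega^2$, where $L(y)\in R$. By uniform continuity of $\Phi$ on $\mathcal F$, (4) holds for small $\omega$. $\square$

**Remark 3.** The proof is unaffected if other valid cuts are added between iterations, such as those of [11] at KKT vertices. Algorithm 1 is meant as a complexity guarantee, and we make no claim about its practical speed.

## 5 Lower Bound on the Number of Cuts

We now show that the quasi-polynomial growth in Theorem 1 is necessary. Throughout this section and the Appendix, $D\ge32$ is an integer and
$$B:=D^4,\qquad\sigma:=\frac1{96BD^D},\qquad\rho:=\sigma^4.$$

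### 5.1 Cutting a cube

We consider arrays $x\in\mathbb R^{D\times B}$ in which one entry of each row points to an entry of the next row. A *route* is a sequence $(j_1,\dots,j_i)$ in $[B]$ with $j_1=1$ and $i\le D$. The array $x$ *follows* this route if $x_{l,j_l}=j_{l+1}\sigma$ for all $l<i$. Two arrays $x,x'$ *conflict* if they follow a common route $(j_1,\dots,j_i)$ and
$$x_{i,j_i}=\sigma,\qquad x'_{i,j_i}=2\sigma.$$
Let $X:=[-1,1]^{D\times B}$.

**Lemma 6.** *Let $a_0=0,a_1,\dots,a_M$ be affine functions and $r_t:=\max(a_0,\dots,a_t)$. Suppose that $1\le r_M\le2$ on $X$, and that none of the sets $\{x\in X:r_t(x)>r_{t-1}(x)\}$ contains two conflicting arrays. Then $M\ge D^{D^2}$.*

The proof is given in Appendix A.

Let $P$ be the cube of all points $p=(p_0,x^-,x^+)$ with $p_0\in[-13,13]$ and $x^\pm\in[-13,13]^{D\times B}$. Two points of $P$ form a *bad pair* in either of two cases:

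- both have $p_0\le-1$ and their $x^-$ parts conflict;
- both have $p_0\ge1$ and their $x^+$ parts conflict.

**Lemma 7.** *Every sequence of fewer than $D^{D^2}$ cuts on $P$ has a piece that contains a bad pair.*

*Proof.* Suppose that no piece contains a bad pair. The cube $P_1:=P/13$ contains one, so $P_1\not\subset C_N$. Let $M$ be the first index with $\min_{P_1}c_M\le0$. Then $P_1\subset C_{M-1}$.

Replace $c_M$ by $c_M-\min_{P_1}c_M$. This only shrinks $R_M$, and now $c_1,\dots,c_M\ge0$ on $P_1$. The function $c_M$ is not constant, as otherwise $P_1\subset R_M$. Split its gradient as $(g_0,g^-,g^+)$ and scale it so that $\max(|g_0|,\|g^-\|_1,\|g^+\|_1)=1$. Then $0\le c_M\le6$ on $P_1$.

For $x\in X$ and $\tau\in[0,12]$, define $\iota(x,\tau)\in P$ by the first applicable line of
$$\iota(x,\tau):=\begin{cases}(-1,\ x,\ -\tau\operatorname{sign}g^+)&\text{if }\|g^+\|_1=1,\\(1,\ -\tau\operatorname{sign}g^-,\ x)&\text{if }\|g^-\|_1=1,\\(-1-\tau,\ x,\ 0)&\text{if }g_0=1,\\(1+\tau,\ 0,\ x)&\text{if }g_0=-1.\end{cases}$$
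If $x$ and $x'$ conflict, then $\iota(x,\tau)$ and $\iota(x',\tau')$ form a bad pair for all $\tau,\tau'$.

For $t\le M$ write $c_t(\iota(x,\tau))=b_t(x)-\mu_t\tau$. Since $\iota(x,0)\in P_1$, we have $b_t\ge0$ and $b_M\le6$ on $X$. Moreover $\mu_M=1$. Put $a_t:=2-b_t/(6\mu_t)$ if $\mu_t>0$, and $a_t:=0$ otherwise. With $r_t$ as in Lemma 6, we get $1\le r_M\le2$ and
$$\iota(x,\tau)\in C_t\iff\tau\le12-6r_t(x).$$
If $r_t(x)>r_{t-1}(x)$, then $\iota(x,12-6r_{t-1}(x))\in R_t$. So this cannot happen for two conflicting arrays. Lemma 6 gives $N\ge M\ge D^{D^2}$. $\square$

### 5.2 The tree

The tree first splits the range of $p_0$ into $13/\rho$ *short intervals* of length $2\rho$. It continues with $x:=x^-$ if the midpoint of the interval is negative, and with $x:=x^+$ otherwise.

Starting with $j_1=1$, at level $i\in[D]$ it splits the range of $x_{i,j_i}$ into the $B$ short intervals $[j\sigma-\rho,j\sigma+\rho]$, $j\in[B]$, and the $B+1$ remaining *gaps*. Each gap is a leaf. In the $j$-th short interval, the tree continues with $j_{i+1}:=j$ if $i<D$, and stops if $i=D$.

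We perform each split by a balanced binary tree. The number $S$ of leaves satisfies
$$13/\rho\le S\le(13/\rho)(2B+1)^D.$$
Thus $\log S=\Theta(D\log D)$, and the depth is $O(\log S)$.

To each leaf $\lambda$ we attach the convex quadratic function
$$q_\lambda(p):=\frac1{2D+2}\sum_{(u,m)}(u-m)^2+\frac{2\rho}\sigma(u'-l)(u'-l'). \tag{5}$$
The sum runs over the at most $D+1$ short intervals on the path to $\lambda$, where $u$ is the variable and $m$ the midpoint. The last term is present only if $\lambda$ ends in a gap $[l,l']$ of the variable $u'$.

**Lemma 8.** *Let $\lambda$ be a leaf with region $K_\lambda\subset P$.*

*(a) $L(q_\lambda)\le\rho^2/2$ for every $L\in\mathcal D(K_\lambda)$.*

*(b) $\frac12\big(q_\lambda(p)+q_\lambda(p')\big)\ge\rho^2$ for every bad pair $p,p'$ in $P$.*

*Proof.* (a) Multiplying the two bounds of each interval gives $L((u-m)^2)\le\rho^2$ and $L((u'-l)(u'-l'))\le0$.

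(b) The last term of (5) is at least $-338\sigma^3$ on $P$. Suppose that $|u-m|\ge\sigma$ at $p$ or at $p'$ for some short interval on the path. Then the average is at least $\sigma^2/(4D+4)-338\sigma^3\ge\rho^2$.

Suppose instead that $|u-m|<\sigma$ at both points for all these intervals. Let $(j_1,\dots,j_i)$ be the route of the conflict. Then the path to $\lambda$ uses the array in which the conflict occurs, and it follows this route as long as it takes short intervals. It cannot take a short interval at level $i$, because no multiple of $\sigma$ has distance less than $\sigma$ from both $\sigma$ and $2\sigma$.

Hence $\lambda$ ends in a gap at some level at most $i$, and $u'\in\{\sigma,\dots,B\sigma\}$ at both points. Such a value lies outside the gap. Its distance is at least $\rho$ from the nearer endpoint and at least $\sigma/2$ from the other. So the last term of (5) is at least $\rho^2$ at both points. $\square$

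### 5.3 The concave QP

We now encode all the functions $q_\lambda$ in one concave QP. Let $r$ be the power of two with $2D+2\le r<4D+4$. Completing the square in (5) and padding with zeros, we write
$$q_\lambda-\rho^2=\sum_{j=1}^{r/2}\ell_{\lambda j}^2-\gamma_\lambda,$$
where $0<\gamma_\lambda\le1$ and each $\ell_{\lambda j}$ is affine with $|\ell_{\lambda j}|\le4$ on $P$. Let $\alpha_{\lambda1},\dots,\alpha_{\lambda r}$ be the $r$ functions $1\pm\ell_{\lambda j}/16$. Let $\kappa_\lambda:=(1+\gamma_\lambda/(128r))^{1/2}$. Then $3/4\le\alpha_{\lambda j}\le5/4$ on $P$, and
$$\sum_{j=1}^r\alpha_{\lambda j}^2=r\kappa_\lambda^2+\frac{q_\lambda-\rho^2}{128}. \tag{6}$$

Let $U$ be an orthogonal $r\times r$ matrix with entries $\pm1/\sqrt r$, and let $n:=S^5D^{D^2}$. The variables are $p\in P$ and a vector $\xi^{\lambda i}\in\mathbb R^r$ for each leaf $\lambda$ and each $i\in[n]$. The program is
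$$\begin{aligned}\max\quad&\Phi:=\frac1n\sum_{\lambda,i}\|\xi^{\lambda i}\|^2\\ \text{s.t.}\quad&p\in P,\qquad|\xi^{\lambda i}_j|\le\alpha_{\lambda j}(p),\qquad|(U\xi^{\lambda i})_j|\le\kappa_\lambda\qquad\text{for all }\lambda,i,j.\end{aligned} \tag{7}$$
Its feasible region is a polytope with nonempty interior. Put $V:=\sum_\lambda r\kappa_\lambda^2\le2rS$ and $\beta:=V-\rho^2/256$.

**Theorem 3.** *For the concave QP (7), a rectangular tree with $S$ leaves and depth $O(\log S)$ proves the bound $\beta$. Every cut sequence that proves the bound $(1+S^{-4})\beta$ has at least*
$$D^{D^2}=S^{\Omega(\log S/\log\log S)}$$
*cuts.*

*Proof.* Use the tree of Section 5.2, and let $L$ be feasible for the DNN relaxation of (7) at the leaf $\lambda$. For every leaf $\lambda'$, the products of opposite bounds on $U\xi^{\lambda'i}$ give $L(\|\xi^{\lambda'i}\|^2)\le r\kappa_{\lambda'}^2$. The restriction of $L$ to polynomials in $p$ belongs to $\mathcal D(K_\lambda)$. So the products of opposite bounds on $\xi^{\lambda i}$, together with (6) and Lemma 8(a), give
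$$L(\|\xi^{\lambda i}\|^2)\le\sum_jL(\alpha_{\lambda j}^2)\le r\kappa_\lambda^2-\frac{\rho^2}{256}.$$
Summing yields $L(\Phi)\le\beta$.

Now consider $N<D^{D^2}$ cuts. The section of the feasible region at $\xi=0$ is $P$. By Lemma 7, some piece $R$ contains two points $(p,0)$ and $(p',0)$ such that $p,p'$ is a bad pair. We construct a functional in $\mathcal D(R)$ with a large objective value.

Let $\mathbb E$ denote the average over $p$ and $p'$, and set
$$v_{\lambda j}:=\frac{r\kappa_\lambda^2\ \mathbb E\alpha_{\lambda j}^2}{\sum_{j'}\mathbb E\alpha_{\lambda j'}^2}.$$
Then $\sum_jv_{\lambda j}=r\kappa_\lambda^2$. By (6) and Lemma 8(b), $v_{\lambda j}\le\mathbb E\alpha_{\lambda j}^2$.

For each cut and each pair $(\lambda,j)$, the coefficients of $\xi^{\lambda1}_j,\dots,\xi^{\lambda n}_j$ in the cut form a vector in $\mathbb R^n$. Let $W$ be the orthogonal projector onto the orthogonal complement of all these vectors. Then $\operatorname{trace}W\ge n-NSr$ and $|W_{ii'}|\le1$.

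Let $L$ be the expectation for the following random point. Its part in $P$ is $p$ or $p'$ with equal probability. Independently, for each $(\lambda,j)$, the vector $(\xi_j^{\lambda i})_{i\in[n]}$ is centred Gaussian with covariance $v_{\lambda j}W$. These Gaussian vectors are mutually independent. Clearly $L(1)=1$ and $L$ is nonnegative on squares.

Each inequality defining $R$ has the form $f=\alpha+a^\top\xi\ge0$, where $\alpha$ is an affine function on $P$ that is nonnegative at $p$ and $p'$. Thus $L(f)\ge0$, and for two such inequalities
$$L(ff')=\mathbb E\alpha\alpha'+L\big((a^\top\xi)(a'^\top\xi)\big).$$
The $\xi$ part of every cut vanishes almost surely. So the last term is zero unless $f$ and $f'$ are both constraints on $\xi$ from (7) with the same $\lambda$. In that case its absolute value is at most $\mathbb E\alpha\alpha'$:

- For bounds on $\xi_j^{\lambda i}$ and $\xi_{j'}^{\lambda i'}$, it is zero if $j\ne j'$, and at most $v_{\lambda j}\le\mathbb E\alpha_{\lambda j}^2$ if $j=j'$.
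- For two bounds involving $U$, it is at most $\frac1r\sum_jv_{\lambda j}=\kappa_\lambda^2$.
- For one bound of each type, it is at most $v_{\lambda j}/\sqrt r<3/4\le\kappa_\lambda\mathbb E\alpha_{\lambda j}$.

Hence $L\in\mathcal D(R)$.

Since $\rho\ge13/S$ and $S>7r^2$, we have $2r^2/S^3<\rho^2/512$. Therefore
$$\bar\Phi(R)\ge L(\Phi)=\frac{\operatorname{trace}W}n\,V\ge V-\frac{2r^2}{S^3}>V-\frac{\rho^2}{512}.$$
On the other hand, $(1+S^{-4})\beta\le\beta+2r/S^3<V-\rho^2/512$. So the cuts do not prove this bound. Finally, $\log S=\Theta(D\log D)$ gives $D^{D^2}=S^{\Omega(\log S/\log\log S)}$. $\square$

By Theorems 1 and 3, trees of depth $O(\log S)$ cost $S^{\Theta(\log S/\log\log S)}$ cuts in the worst case at tolerance $\epsilon=S^{-4}$.

**Remark 4.** Program (7) has $D^{D^2+O(D)}$ variables. So Theorem 3 excludes a bound polynomial in $S$ and $1/\epsilon$, but not one that is also polynomial in the dimension. With quadratic constraints even that is excluded. The system $q_\lambda(p)\ge\rho^2$ for all $\lambda$, $p\in P$, has only $2D^5+1$ variables and $S$ quadratic constraints. By Lemma 8(a), its DNN relaxation is infeasible at every leaf. By Lemmas 7 and 8(b), it is feasible on some piece of any sequence of fewer than $D^{D^2}$ cuts.

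## 6 Conclusion

Up to a tolerance, DNN cuts in the original variables simulate branch-and-bound with arbitrary hyperplanes at quasi-polynomial cost. No simulation polynomial in the tree size and the inverse tolerance exists, and for trees of logarithmic depth we determined the exponent up to a constant factor.

Several questions remain open. For deep trees, the exponents in Theorems 1 and 3 differ by a factor $\log\log S$. We do not know whether the separation holds for concave QPs of dimension polynomial in $S$. We also do not know whether the simulation survives when every cut must be made at a KKT vertex. In particular, our results do not decide the convergence of the unmodified algorithm of [11].

## References

1. Basu, A., Conforti, M., Di Summa, M., Jiang, H.: Complexity of branch-and-bound and cutting planes in mixed-integer optimization. Mathematical Programming 198, 787–810 (2023)
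2. Burer, S.: Copositive programming. In: Handbook on Semidefinite, Conic and Polynomial Optimization, pp. 201–218. Springer (2012)
3. Dadush, D., Tiwari, S.: On the complexity of branching proofs. In: Computational Complexity Conference (2020)
4. De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer (2010)
5. Fleming, N., Göös, M., Impagliazzo, R., Pitassi, T., Robere, R., Tan, L.-Y., Wigderson, A.: On the power and limitations of branch and cut. arXiv:2102.05019 (2021)
6. Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320 (2023)
7. Horst, R., Tuy, H.: Global Optimization: Deterministic Approaches, 3rd edn. Springer (1996)
8. Konno, H.: Maximization of a convex quadratic function under linear constraints. Mathematical Programming 11, 117–127 (1976)
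9. Porembski, M.: Finitely convergent cutting planes for concave minimization. Journal of Global Optimization 20, 109–132 (2001)
10. Qu, Z., Sun, D., Xu, J.: Progressive bound strengthening via doubly nonnegative cutting planes for nonconvex quadratic programs. arXiv:2510.02948 (2025)
11. Qu, Z., Zeng, T., Lou, Y.: Globally solving concave quadratic programs via doubly nonnegative relaxation. arXiv:2302.05930 (2023)
12. Sheshadri, K.: Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471 (2026)
13. Spira, P.M.: On time-hardware complexity tradeoffs for Boolean functions. In: Proceedings of the Fourth Hawaii International Symposium on System Sciences, pp. 525–527 (1971)
14. Tuy, H.: Concave programming under linear constraints. Soviet Mathematics 5, 1437–1440 (1964)

## Appendix A. Proof of Lemma 6

Suppose that $M<D^{D^2}$, and put $\gamma:=1/(2B(M+1)^4)$. For $D\ge32$ we have
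$$D\log(1/\gamma)\le D(1+4\log D+4D^2\log D)\le D^4,$$
so $\gamma^D\ge2^{-B}$.

A *stage at level* $i\in[D]$ consists of a route $(j_1,\dots,j_i)$, a convex set $G\subset X$ of arrays following it, indices $0\le s<s'\le M$, an affine function $a$ and a number $\Delta>0$. We require three properties.

**(S1)** On $G$ we have $a\le r_s\le a+\Delta$ and $a+2\Delta\le r_{s'}\le a+6\Delta$.

**(S2)** For at least a fraction $\gamma^{i-1}$ of all $\omega\in\{\pm1\}^{(D-i)\times B}$, the set $G$ contains two arrays whose rows $i+1,\dots,D$ equal $\omega$ and whose entries at $(i,j_i)$ are $-1$ and $+1$.

**(S3)** $s'-s\le M/D^{D(i-1)}$.

A stage at level 1 is given by $G=X$, $s=0$, $s'=M$, $a=0$ and $\Delta=1/2$. Suppose that we have a stage at level $i$.

*Step 1: each index makes little progress.* Fix $\omega$ as in (S2). For $\theta\in[-1,1]$, let $x(\theta)\in G$ be the point on the segment between the two arrays whose entry at $(i,j_i)$ is $\theta$. For $s\le t\le s'$, the function
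$$f_t(\theta):=(r_t-a)(x(\theta))$$
is convex with values in $[0,6\Delta]$. Its subgradients on $[0,1/2]$ therefore have absolute value at most $12\Delta$. Put
$$\zeta:=12\Delta B\sigma=\frac{\Delta}{8D^D}.$$
On $[0,B\sigma]$, the function $f_t$ and each of its supporting lines at $0$ differ from $f_t(0)$ by at most $\zeta$.

The arrays $x(\sigma)$ and $x(2\sigma)$ conflict. So for $s<t\le s'$ we have $f_t=f_{t-1}$ at $\sigma$ or at $2\sigma$. It follows that
$$0\le f_t(0)-f_{t-1}(0)\le2\zeta.$$

*Step 2: a short window.* By (S1), $f_{s'}(0)-f_s(0)\ge\Delta=8D^D\zeta$. Starting at $s$, form consecutive windows of indices, closing each one as soon as the value at $0$ has grown by at least $6\zeta$. The growth in a window is then at most $8\zeta$, so at least $D^D$ windows are closed. The shortest one, $[t,t']$, satisfies
$$1\le t'-t\le M/D^{Di},\qquad6\zeta\le f_{t'}(0)-f_t(0)\le8\zeta. \tag{8}$$
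If $i=D$, this contradicts $M<D^{D^2}$. It remains to construct a stage at level $i+1$ when $i<D$.

*Step 3: convex sets for the next level.* Choose $b\in\{a_0,\dots,a_t\}$ and $b'\in\{a_0,\dots,a_{t'}\}$ that attain $r_t$ and $r_{t'}$ at $x(0)$. Along the segment, $b-a$ and $b'-a$ are supporting lines of $f_t$ and $f_{t'}$ at $0$. By Step 1 and (8), each point $x(j\sigma)$ with $j\in[B]$ satisfies
$$r_t\le b+2\zeta,\qquad r_{t'}\le b'+2\zeta,\qquad4\zeta\le b'-b\le10\zeta. \tag{9}$$
Let $G_j$ be the set of arrays in $X$ that follow $(j_1,\dots,j_i,j)$ and satisfy (9). It is convex and contains $x(j\sigma)$. Since $b\le r_t$ and $b'\le r_{t'}$ everywhere, (S1) holds on $G_j$ with $(t,t',b,2\zeta)$ in place of $(s,s',a,\Delta)$. Property (S3) at level $i+1$ follows from (8).

*Step 4: choice of the next pointer.* The sets $G_j$ depend on $\omega$ only through $(t,t',b,b')$, which takes at most $(M+1)^4$ values. Fix the most frequent value, and let $\Omega$ be the set of $\omega$ that produce it. The density of $\Omega$ is at least $\gamma^{i-1}/(M+1)^4=2B\gamma^i$. For every $\omega\in\Omega$ and every $j$, the set $G_j$ contains an array whose rows $i+1,\dots,D$ equal $\omega$.

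Write $\omega=(\omega',\omega'')$, where $\omega'\in\{\pm1\}^B$ is the first row. Those $\omega''$ that have at most one extension in $\Omega$ account for density at most $2^{-B}\le B\gamma^i$. Hence at least a fraction $B\gamma^i$ of all $\omega''$ have two distinct extensions in $\Omega$. For some $j\in[B]$, at least a fraction $\gamma^i$ have two extensions that differ in coordinate $j$.

With $j_{i+1}:=j$, the set $G_j$ satisfies (S2) at level $i+1$. This gives a stage at level $i+1$ and completes the proof. $\square$
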